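\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ps}{\mathcal{P}^*}
\newcommand{\Pc}{\mathsf{P}_{\mathrm{c}}}
\newcommand{\ks}{\kappa_{\mathrm{sep}}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\step}[2]{\stackrel{\textnormal{#1}}{#2}}

\begin{document}

\title{A Finite-Field Multiway Relay Channel with Unbalanced Sources: The Strong Converse Exponent and the Cost of Strict Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
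\maketitle

\begin{abstract}
We study the lossless exchange of $L$ correlated finite-alphabet memoryless sources through a relay whose uplink is an additive-noise channel over a finite field. We give a single-letter formula for the exponent of the largest probability that all users decode correctly. It holds for every such source, every discrete memoryless broadcast downlink and every positive source-channel rate. For additive-noise links of positive capacity, we then determine the cost of strict source-channel separation. Its rate has a closed form, and it is optimal on every channel if and only if the source lies in the class $\Ps$ of Ong and Timo. We find its worst-case loss on each channel; the loss is a factor of $2-1/(L-1)$ when the capacities are equal. Finally, we enlarge the factors in Ong and Timo's balance condition to their best possible values, $k/(k-1)$.
\end{abstract}

\section{Introduction}

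In a \emph{multiway relay channel}, several users with no direct links between them share their data through one relay. Ong and Timo~\cite{OT} studied the following version of this network:
\begin{itemize}
\item Each of $L\ge2$ users observes one component of a discrete memoryless source and wants all the others.
\item Every link adds memoryless noise over a finite field, and the users' signals are summed on the uplink.
\end{itemize}
They bounded the optimal number of channel uses per source symbol, $\kappa^*$, by
\[
\Psi\le\kappa^*\le\ks .
\]
Here $\Psi$ is a cut-set bound and $\ks$ is the rate of strict source-channel separation. Their main result is that the bounds agree on a class of sources $\Ps$, which contains all \emph{balanced} sources. For the remaining sources, they proposed bounding the gap.

That work builds on two earlier papers. Ong et al.~\cite{OLJK} found $\kappa^*$ for several three-user classes and gave an example in which strict separation is suboptimal. Ong, Timo and Johnson~\cite{OTJ} introduced a balance condition for more than three users. The present paper strengthens the main result of~\cite{OT} in three ways.

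In Section~\ref{Sec:Exp}, we determine the \emph{strong converse exponent}, that is, the exponential decay rate of the best probability of a correct exchange. No balance assumption is needed, and the downlink may be any discrete memoryless broadcast channel. Exact exponents of this kind are known for a single channel~\cite{DK,CK}, for Slepian-Wolf coding~\cite{OH}, and for source coding with encoded side information~\cite{TW}. Fong and Tan~\cite{FT} proved an exponential strong converse for networks with independent messages and a tight cut-set bound, and they left the exact exponent open. We find that the exponent of the multiway relay channel can be $L+1$ times that of any single link. For additive links, the threshold is $\kappa^*=\Psi$. This threshold needs only a combination of existing techniques, and we record it as the benchmark for separation.

In Section~\ref{Sec:Sep}, we restrict attention to additive links and evaluate $\ks$ in closed form. We show that membership of $\Ps$ is necessary for strict separation to be optimal on every channel. We also find, for each channel, the largest value of $\ks/\Psi$ over all sources. This gives the best possible multiplicative bound on the gap left in~\cite{OT}.

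In Section~\ref{Sec:Bal}, we find the largest factors for which the balance condition implies membership of $\Ps$. Unlike the factors in~\cite{OT}, they do not shrink as users are added.

\section{Strong Converse Exponent}\label{Sec:Exp}

\subsection{Notation}

We write $[a,b]$ for the integers from $a$ to $b$, and $\cS^\cc$ for the complement of $\cS$ in $[1,L]$, with $\ell^\cc:=\{\ell\}^\cc$. For $\bm{x}\in\mathbb{R}^L$, let $x(\cS):=\sum_{i\in\cS}x_i$. Let $[a]^+:=\max\{a,0\}$. Relative entropy is denoted by $D(\cdot\|\cdot)$. All alphabets are finite and logarithms are binary.

\subsection{Source model}

The source $W=(W_1,\ldots,W_L)$ has an arbitrary probability mass function (pmf) $p$ on $\mathcal{W}=\mathcal{W}_1\times\cdots\times\mathcal{W}_L$. Let $W_\cS:=(W_i:i\in\cS)$ and
\[
h_\ell:=H(W_{\ell^\cc}|W_\ell).
\]
The data $\bm{W}=(\bm{W}_1,\ldots,\bm{W}_L)$ consist of $m$ independent and identically distributed (iid) copies of $W$. User $\ell$ observes $\bm{W}_\ell$.

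\subsection{Channel model}

Let $\F$ be a field with $q$ elements and addition $\oplus$. When the users send $X_1,\ldots,X_L\in\F$, the relay receives
\[
U=X_1\oplus\cdots\oplus X_L\oplus Z,\qquad Z\sim P_Z .
\]
When the relay sends $V\in\mathcal{V}$, a broadcast channel $P_{Y|V}$ produces $Y=(Y_1,\ldots,Y_L)\in\mathcal{Y}$, and user $\ell$ receives $Y_\ell$. Both channels are memoryless. Their noises are independent of each other and of the source.

We call the channel \emph{additive} if $\mathcal{V}=\F$ and $Y_\ell=V\oplus N_\ell$ for a noise vector $N=(N_1,\ldots,N_L)\sim P_N$ independent of $V$. For additive channels we always assume that
\[
C_\ell:=\log q-\max\{H(Z),H(N_\ell)\}>0,\quad \ell\in[1,L],
\]
and we put $\Psi:=\max_\ell h_\ell/C_\ell$. The model of~\cite{OT} is the additive channel with independent $N_1,\ldots,N_L$.

\subsection{Codes}

An $(m,n)$-code uses the uplink and the downlink simultaneously for $n$ time steps. At time $t$, the inputs are
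\[
X_{\ell,t}=f_{\ell,t}(\bm{W}_\ell,Y_{\ell,1},\ldots,Y_{\ell,t-1})
\quad\text{and}\quad
V_t=\phi_t(U_1,\ldots,U_{t-1}).
\]
Thus the users may treat the downlink as feedback. At the end, user $\ell$ outputs $g_\ell(\bm{W}_\ell,\bm{Y}_\ell)$. The exchange is \emph{correct} if all $L$ outputs equal $\bm{W}$. Let $\Pc(m,n)$ be the largest probability of a correct exchange over all $(m,n)$-codes, and let
\[
\kappa^*:=\inf\Big\{\kappa>0:\lim_{m\to\infty}\Pc(m,\lfloor\kappa m\rfloor)=1\Big\}.
\]

\subsection{The exponent $G(\kappa)$}

A \emph{test triple} $Q=(Q_W,Q_Z,Q_{VY})$ consists of pmfs on $\mathcal{W}$, $\F$ and $\mathcal{V}\times\mathcal{Y}$. Define
\begin{align*}
h_\ell(Q)&:=H_Q(W_{\ell^\cc}|W_\ell),\qquad
J_0(Q):=\log q-H(Q_Z),\qquad
J_\ell(Q):=I_Q(V;Y_\ell),\\
D_\kappa(Q)&:=D(Q_W\|p)+\kappa D(Q_Z\|P_Z)+\kappa D(Q_{Y|V}\|P_{Y|V}|Q_V),\\
\Delta_\kappa(Q)&:=\max_{\ell\in[1,L]}\big(h_\ell(Q)-\kappa\min\{J_0(Q),J_\ell(Q)\}\big).
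\end{align*}

\begin{definition}
For $\kappa>0$, let
\begin{equation}\label{Eqn:G}
G(\kappa):=\min_Q\big\{D_\kappa(Q)+[\Delta_\kappa(Q)]^+\big\}.
\end{equation}
\end{definition}

The triples with finite $D_\kappa(Q)$ form a compact set that does not depend on $\kappa$. On this set the objective is jointly continuous in $Q$ and $\kappa$. Hence the minimum exists and $G$ is continuous.

\begin{theorem}\label{Thm:Exp}
For every source, uplink noise and downlink as above, and all $m,n\ge1$,
\begin{equation}\label{Eqn:Conv}
\Pc(m,n)\le(m+1)^{|\mathcal{W}|}(n+1)^{q+|\mathcal{V}||\mathcal{Y}|}\,2^{-mG(n/m)}.
\end{equation}
Moreover, for every $\kappa>0$,
\[
\lim_{m\to\infty}-\frac1m\log\Pc(m,\lfloor\kappa m\rfloor)=G(\kappa),
\]
and this exponent is attained by codes whose users ignore the feedback.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{App:Conv} and~\ref{App:Ach}.
\end{IEEEproof}

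The first term of~\eqref{Eqn:G} is the cost of the source and the links behaving like $Q$. The second is the information that the worst-placed user still lacks when they do. If the users guessed their missing information independently, their deficits would add. In our code they restrict their guesses to one common random set, so only the largest deficit is paid.

This set plays the role of the codebook extension step of Dueck and K\"orner~\cite{DK}. The other ingredients of the code are known: the relay decodes a sum using a linear code~\cite{KM,NG,OJK}, and each user decodes the source and the downlink jointly, as in Tuncel~\cite{Tuncel}.

\subsection{Additive channels}

\begin{corollary}\label{Cor:Add}
For an additive channel,
\begin{multline}\label{Eqn:Add}
G(\kappa)=\min_{Q_W,Q_Z,Q_N}\Big\{D(Q_W\|p)+\kappa D(Q_Z\|P_Z)+\kappa D(Q_N\|P_N)\\
+\max_\ell\big[h_\ell(Q)-\kappa\big(\log q-\max\{H(Q_Z),H(Q_{N_\ell})\}\big)\big]^+\Big\}.
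\end{multline}
In particular, $G(\kappa)>0$ if and only if $\kappa<\Psi$. Moreover, $\kappa^*=\Psi$.
\end{corollary}
\begin{IEEEproof}
Given $Q_{VY}$, define $N$ by $Y_\ell=V\oplus N_\ell$. Then
\begin{align*}
D(Q_{Y|V}\|P_{Y|V}|Q_V)&=D(Q_N\|P_N)+I_Q(V;N),\\
I_Q(V;Y_\ell)\le\log q-H_Q(N_\ell|V)&\le\log q-H(Q_{N_\ell})+I_Q(V;N).
\end{align*}
Keep $Q_N$, but make $V$ uniform and independent of $N$. This lowers $D_\kappa$ by $\kappa I_Q(V;N)$ and raises $[\Delta_\kappa]^+$ by at most that amount, which proves~\eqref{Eqn:Add}. The minimum is zero exactly when the true pmfs give a zero last term, that is, when $\kappa\ge\Psi$. So $\kappa^*\ge\Psi$. The reverse inequality is shown at the end of Appendix~\ref{App:Ach}.
\end{IEEEproof}

Although the threshold is set by the worst cut, the exponent need not be.

\begin{example}
Let $q=2$ and let $W_1,\ldots,W_L$ be independent fair bits. Let $Z,N_1,\ldots,N_L$ be independent Bernoulli$(\epsilon)$ variables, with $0<\epsilon<1/2$. Write $H_b$ and $d$ for binary entropy and divergence.

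Since $D(Q_W\|p)+h_\ell(Q)=L-H(Q_{W_\ell})\ge L-1$, the choice $Q_W=p$ is optimal in~\eqref{Eqn:Add}. The last term then depends only on the largest of the $L+1$ noise entropies. For $a\le\epsilon$, bringing all of them down to $H_b(a)$ costs at least $(L+1)d(a\|\epsilon)$, with equality for independent Bernoulli$(a)$ noises. Therefore
\[
G(\kappa)=\min_{0\le a\le\epsilon}\Big\{(L+1)\kappa\,d(a\|\epsilon)+\big[L-1-\kappa(1-H_b(a))\big]^+\Big\}.
\]
For $\kappa$ slightly below $\Psi$, let $a_\kappa<\epsilon$ solve $\kappa(1-H_b(a_\kappa))=L-1$. At $a=\epsilon$, the slope of $d(a\|\epsilon)$ is zero and that of $H_b(a)$ is positive. So the minimum is at $a_\kappa$, and
\[
G(\kappa)=(L+1)\,\kappa\,d(a_\kappa\|\epsilon).
\]
Sending the same $m(L-1)$ bits over one of the links has exponent only $\kappa\,d(a_\kappa\|\epsilon)$~\cite{DK}. If instead $N_1=\cdots=N_L$, the same calculation gives the factor $2$ in place of $L+1$. Thus $G$, unlike $\Psi$, depends on the joint law of the downlink noises.
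\end{example}

\section{The Cost of Strict Separation}\label{Sec:Sep}

\subsection{A closed form for $\ks$}

From now on the channel is additive, with independent noises. In \emph{strict separation}, each user compresses its data to one index, and a channel code for independent messages delivers every index to every user. Let $\R(p)$ be the set of all $\bm{r}\in\mathbb{R}^L$ with
\[
r(\cS)\ge H(W_\cS|W_{\cS^\cc}),\quad\forall\ \cS\subsetneq[1,L].
\]
These inequalities force every $r_\ell\ge0$. The rate of strict separation is~\cite[Thm.~2]{OT}
\[
\ks:=\min_{\bm{r}\in\R(p)}\ \max_{\ell\in[1,L]}\ \frac{r(\ell^\cc)}{C_\ell}.
\]

Let $r_\Sigma:=\min_{\bm{r}\in\R(p)}r([1,L])$. This is the omniscience rate of Csisz\'ar and Narayan~\cite{CN}, and the optimal storage rate in~\cite{OT}. Chan and Zheng~\cite{CZ} showed that
\[
r_\Sigma=\max_{\Pi}\frac{1}{|\Pi|-1}\sum_{\cT\in\Pi}H(W_{\cT^\cc}|W_\cT),
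\]
where $\Pi$ ranges over partitions of $[1,L]$ into at least two sets. Our proofs do not use this formula, but it makes the next theorem fully explicit.

\begin{theorem}\label{Thm:Sep}
For every source and all positive $C_1,\ldots,C_L$,
\begin{equation}\label{Eqn:Sep}
\ks=\max_{\emptyset\ne\cT\subseteq[1,L]}\frac{(|\cT|-1)\,r_\Sigma+H(W_{\cT^\cc}|W_\cT)}{C(\cT)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:Sep}.
\end{IEEEproof}

The singletons in~\eqref{Eqn:Sep} give $\Psi$. By Corollary~\ref{Cor:Add}, strict separation is therefore optimal for a source-channel pair exactly when a singleton attains the maximum.

\begin{example}
The source in~\cite[Example~5]{OT} has $(h_1,h_2,h_3)=(10,5,5)$ and $H(W_\ell|W_{\ell^\cc})=1$ for each $\ell$, so $r_\Sigma=11$. For $(C_1,C_2,C_3)=(10,4,4)$, the maximum is at $\cT=\{2,3\}$. This gives $\ks=3/2$, whereas $\kappa^*=5/4$.
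\end{example}

\subsection{When separation is optimal on every channel}

The class $\Ps$ of~\cite{OT} consists of the sources for which some $\bm{r}\in\R(p)$ has $r(\ell^\cc)=h_\ell$ for all $\ell$.

\begin{corollary}\label{Cor:Iff}
Fix the field $\F$. A source satisfies $\ks=\kappa^*$ on every additive channel over $\F$ with positive capacities if and only if $p\in\Ps$.
\end{corollary}
\begin{IEEEproof}
If $p\in\Ps$, the tuple in the definition gives $\ks=\Psi$, as observed in~\cite{OT}.

Conversely, fix $\epsilon>0$. Take $Z=0$ and choose the downlink noises so that $C_\ell=c(h_\ell+\epsilon)$, for a small $c>0$. Then $\kappa^*=\Psi\le1/c$. If $\ks=\kappa^*$, some $\bm{r}\in\R(p)$ satisfies $h_\ell\le r(\ell^\cc)\le h_\ell+\epsilon$ for all $\ell$. These tuples stay bounded as $\epsilon\to0$, and any limit point shows that $p\in\Ps$.
\end{IEEEproof}

\begin{remark}
Summing the constraints $r(\ell^\cc)\ge h_\ell$ shows that $p\in\Ps$ if and only if $r_\Sigma=\sum_\ell h_\ell/(L-1)$. So $\Ps$ is the class of \emph{Type $\cS$} sources of Mukherjee et al.~\cite{MKS}, which arises in secret-key agreement.
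\end{remark}

\subsection{The worst-case loss}

\begin{theorem}\label{Thm:Loss}
Fix an additive channel, with users ordered so that $0<C_1\le\cdots\le C_L$. The maximum of $\ks/\kappa^*$ over all finite-alphabet sources with $\Psi>0$ equals
\[
\Lambda:=\max_{j\in[1,L-1]}\frac{jC_1+(j-1)C_L}{C_1+\cdots+C_j}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:Loss}.
\end{IEEEproof}

For equal capacities, $\Lambda=2-1/(L-1)$. For $L\ge3$, the term $j=2$ always exceeds one, so there is no channel on which strict separation is optimal for all sources. That term is also unbounded as $C_L/C_2\to\infty$.

\section{Balanced Sources with the Best Possible Factors}\label{Sec:Bal}

Let $L\ge3$. For nonempty $\cK\subseteq[1,L]$, the conditional multiple-mutual information is
\[
I_\cK:=\sum_{\emptyset\ne\cT\subseteq\cK}(-1)^{|\cT|-1}H(W_\cT|W_{\cK^\cc}),
\]
and $I_\emptyset:=0$. These are the atoms of the information diagram, and they satisfy~\cite[Lem.~3]{OT}
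\begin{equation}\label{Eqn:Atoms}
H(W_\cS|W_{\cS^\cc})=\sum_{\cK\subseteq\cS}I_\cK,\quad\forall\ \cS\subseteq[1,L].
\end{equation}
Let $\overline\mu_k$ and $\underline\mu_k$ be the largest and smallest values of $I_\cK$ with $|\cK|=k$.

\begin{definition}
Given factors $\bm{g}=(g_2,\ldots,g_{L-1})$, a source is \emph{$\bm{g}$-balanced} if $\overline\mu_k\le g_k\,\underline\mu_k$ for all $k\in[2,L-1]$.
\end{definition}

Ong and Timo~\cite[Thm.~3]{OT} proved that $\bm{g}$-balanced sources belong to $\Ps$ when $g_k$ equals
\[
\mathsf{gap}_k=1+\frac{L-1}{k(2L-k-3)}.
\]

\begin{theorem}\label{Thm:Bal}
Let $L\ge3$ and $g_2,\ldots,g_{L-1}>1$. Every finite-alphabet $\bm{g}$-balanced source belongs to $\Ps$ if and only if
\[
g_k\le\frac{k}{k-1},\quad\forall\ k\in[2,L-1].
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{App:Bal}.
\end{IEEEproof}

The improvement is strict for every $k\le L-2$, because
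\[
\frac{k}{k-1}-\mathsf{gap}_k=\frac{(k+1)(L-k-1)}{k(k-1)(2L-k-3)}.
\]
For example, $\mathsf{gap}_2\to5/4$ as $L\to\infty$, while the best factor is $2$ for every $L$. The factors in~\cite{OTJ} are also below $k/(k-1)$ for $k\le L-2$. Both earlier proofs use the ratio $k/(k-1)$ for atoms larger than the set being tested. Our proof adds one user at a time, which makes this ratio sufficient for every atom. By Corollary~\ref{Cor:Iff}, any larger factor admits a source for which strict separation is suboptimal on some channel.

\section{Summary and Conclusions}

Theorem~\ref{Thm:Exp} gives the strong converse exponent of the multiway relay channel with a finite-field additive uplink, for every discrete memoryless source and downlink. Feedback to the users does not change it. For additive channels, Theorems~\ref{Thm:Sep} and~\ref{Thm:Loss} give the rate of strict separation and its worst-case loss. The class $\Ps$ is exactly where this loss vanishes on every channel, and Theorem~\ref{Thm:Bal} gives the largest balance factors that guarantee membership.

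We have not determined the exponent of the error probability for $\kappa>\Psi$. Our separation results concern the strict architecture of~\cite{OT}. They do not cover channel codes with common messages, such as those in~\cite{OLJK}.

\appendices

\section{Proof of Theorem~\ref{Thm:Exp}: Converse}\label{App:Conv}

We use types and a change of measure, in the spirit of~\cite{DK,CK,FT}. Fix an $(m,n)$-code and let $\kappa=n/m$. An outcome $\omega=(\bm{w},\bm{u},\bm{y})$ determines all channel inputs, and hence the uplink noise $\bm{z}$. Its probability is
\[
\mathbb{P}(\omega)=p^m(\bm{w})\prod_{t=1}^nP_Z(z_t)P_{Y|V}(y_t|v_t).
\]
For a test triple $Q$, let $\cE_Q$ be the event that the exchange is correct and that $\bm{W}$, $\bm{Z}$ and $(\bm{V},\bm{Y})$ have types $Q_W$, $Q_Z$ and $Q_{VY}$. The number of type triples is at most the prefactor in~\eqref{Eqn:Conv}. It therefore suffices to show that
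\begin{equation}\label{Eqn:Type}
\mathbb{P}(\cE_Q)\le2^{-m(D_\kappa(Q)+[\Delta_\kappa(Q)]^+)}.
\end{equation}
We may assume that $\mathbb{P}(\cE_Q)>0$, so that $D_\kappa(Q)$ is finite.

Fix a user $\ell$. Running the same code on three other networks gives the probability laws
\begin{align*}
\mathbb{Q}(\omega)&:=Q_W^m(\bm{w})\prod_t Q_Z(z_t)\,Q(y_t|v_t),\\
\mathbb{T}_0(\omega)&:=Q_W^m(\bm{w})\prod_t q^{-1}\,Q(y_t|v_t),\\
\mathbb{T}_\ell(\omega)&:=Q_W^m(\bm{w})\prod_t Q_Z(z_t)\,Q(y_{\ell,t})\,Q(y_{\ell^\cc,t}|v_t,y_{\ell,t}).
\end{align*}
The downlink factors are marginals and conditionals of $Q_{VY}$, chosen as arbitrary pmfs where they are undefined. For $\omega\in\cE_Q$, the definition of a type gives
\begin{equation}\label{Eqn:Ratios}
\mathbb{P}(\omega)=2^{-mD_\kappa(Q)}\mathbb{Q}(\omega)
\quad\text{and}\quad
\mathbb{Q}(\omega)=2^{nJ_i(Q)}\mathbb{T}_i(\omega),\quad i\in\{0,\ell\}.
\end{equation}
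For $i\in\{0,\ell\}$, we then have
\begin{align*}
\mathbb{Q}(\cE_Q)
&\step{a}{\le}2^{nJ_i(Q)}\,\mathbb{T}_i\big[g_\ell(\bm{W}_\ell,\bm{Y}_\ell)=\bm{W},\ \bm{W}\text{ has type }Q_W\big]\\
&\step{b}{\le}2^{nJ_i(Q)}\max_{\bm{w}\text{ of type }Q_W}Q_W^m(\bm{w}_{\ell^\cc}|\bm{w}_\ell)\\
&\step{c}{=}2^{-m(h_\ell(Q)-\kappa J_i(Q))}.
\end{align*}
Notes:
\begin{enumerate}
\item[a.] Apply~\eqref{Eqn:Ratios} and enlarge the event.
\item[b.] Under both laws, $\bm{Y}_\ell$ is independent of $\bm{W}$. Under $\mathbb{T}_0$, the product over $t$ does not involve $\bm{w}$, because $v_t$ depends only on $\bm{u}$. Under $\mathbb{T}_\ell$, the conditional pmf of $Y_{\ell,t}$ given $\bm{W}$ and all earlier outputs is $Q_{Y_\ell}$. So, given $(\bm{W}_\ell,\bm{Y}_\ell)$, the decoder makes one guess at a sequence with pmf $Q_W^m(\cdot|\bm{W}_\ell)$.
\item[c.] Every sequence of type $Q_W$ has conditional probability $2^{-mh_\ell(Q)}$.
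\end{enumerate}
Choose the best $\ell$ and $i$, and use $\mathbb{Q}(\cE_Q)\le1$ as well. This gives $\mathbb{Q}(\cE_Q)\le2^{-m[\Delta_\kappa(Q)]^+}$, and~\eqref{Eqn:Type} follows from~\eqref{Eqn:Ratios}. Hence~\eqref{Eqn:Conv} holds. By continuity of $G$,
\[
\liminf_{m\to\infty}-\frac1m\log\Pc(m,\lfloor\kappa m\rfloor)\ge G(\kappa),\quad\forall\ \kappa>0.\tag*{$\blacksquare$}
\]

\section{Proof of Theorem~\ref{Thm:Exp}: Achievability}\label{App:Ach}

\subsection{Two-phase codes}

In a \emph{two-phase} $(m,n)$-code, the users first send $n$ symbols that depend only on their own data. The relay then sends $n$ symbols that depend on everything it has received.

\begin{lemma}\label{Lem:Pipe}
If a two-phase $(m_0,n_0)$-code is correct with probability $\pi$, then $\Pc(m,n)\ge\pi^B$ for every integer $B$ with $m\le Bm_0$ and $n\ge(B+1)n_0$. The resulting code does not use feedback.
\end{lemma}
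\begin{IEEEproof}
Take $B$ source blocks of length $m_0$ and $B+1$ time slots of length $n_0$. Send block $i$ on the uplink in slot $i$ and on the downlink in slot $i+1$. The blocks are exchanged correctly independently of one another. If $m<Bm_0$, fix the surplus source symbols at a value that maximises the conditional probability of a correct exchange.
\end{IEEEproof}

\begin{lemma}\label{Lem:Two}
Let $\kappa>0$, and let $Q$ be a test triple with $D_\kappa(Q)<\infty$. Let $\theta\ge0$ satisfy $\theta>\Delta_\kappa(Q)$. For $n=\lceil\kappa m\rceil-1$, there are two-phase $(m,n)$-codes whose probabilities $\pi_m$ of a correct exchange satisfy
\[
\limsup_{m\to\infty}-\frac1m\log\pi_m\le D_\kappa(Q)+\theta .
\]
If $D_\kappa(Q)=\theta=0$, we can have $\pi_m\to1$.
\end{lemma}

\subsection{Proof of Lemma~\ref{Lem:Two}}

Choose $\delta>0$ with $\theta>\Delta_\kappa(Q)+(1+\kappa)\delta$. Write $J_i$ for $J_i(Q)$, and let $k:=\lfloor n[J_0-\delta]^+/\log q\rfloor$.

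\emph{Code construction.} Draw the following objects independently:
\begin{itemize}
\item a uniform label $s_\ell(\bm{w}_\ell)\in\F^k$ for each user $\ell$ and each $\bm{w}_\ell\in\mathcal{W}_\ell^m$;
\item a uniform matrix $\bm{M}\in\F^{k\times n}$;
\item a codeword $\bm{v}(s)\sim Q_V^n$ for each $s\in\F^k$;
\item a set $\cA\subseteq\mathcal{W}^m$ containing each sequence independently with probability $2^{-m\theta}$.
\end{itemize}
Put $s(\bm{w}):=s_1(\bm{w}_1)\oplus\cdots\oplus s_L(\bm{w}_L)$.

User $\ell$ sends $s_\ell(\bm{W}_\ell)\bm{M}$, so the relay receives $\bm{U}=s(\bm{W})\bm{M}\oplus\bm{Z}$. It looks for a unique $\hat s\in\F^k$ with
\[
Q_Z^n(\bm{U}-\hat s\bm{M})\ge2^{-n(H(Q_Z)+\delta/2)},
\]
takes $\hat s=0$ if there is no unique solution, and sends $\bm{v}(\hat s)$. User $\ell$ looks for a unique $\bm{w}\in\cA$ with $\bm{w}_\ell=\bm{W}_\ell$ that satisfies
\begin{align}
Q_W^m(\bm{w}_{\ell^\cc}|\bm{w}_\ell)&\ge2^{-m(h_\ell(Q)+\delta)},\label{Eqn:Test1}\\
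Q_{Y_\ell|V}^n\big(\bm{Y}_\ell\big|\bm{v}(s(\bm{w}))\big)&\ge2^{n(J_\ell-\delta)}\,Q_{Y_\ell}^n(\bm{Y}_\ell).\label{Eqn:Test2}
\end{align}
It outputs a fixed sequence if there is no unique solution or a test is undefined.

\emph{Analysis on the test network.} Suppose that the source and channels follow $Q_W$, $Q_Z$ and $Q_{Y|V}$, and condition on $\bm{W}\in\cA$. This event has probability $2^{-m\theta}$. Conditioning on it only inserts $\bm{W}$ into $\cA$; it leaves the joint law of everything else unchanged.

If $k=0$, the relay cannot err. Otherwise, the true label passes the relay's test with probability tending to one, by the law of large numbers. For each wrong label $s$, the vector $\bm{U}-s\bm{M}$ is uniform on $\F^n$. So some wrong label passes with probability at most
\[
q^{k-n}\,2^{n(H(Q_Z)+\delta/2)}\le2^{-n\delta/2}.
\]
Up to an event of vanishing probability, the system therefore agrees with one in which the relay always sends $\bm{v}(s(\bm{W}))$. We analyse the users in the latter system.

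The true sequence satisfies~\eqref{Eqn:Test1} and~\eqref{Eqn:Test2} with probability tending to one. Given $\bm{W}$, at most $2^{m(h_\ell(Q)+\delta)}$ sequences with $\bm{w}_\ell=\bm{W}_\ell$ satisfy~\eqref{Eqn:Test1}. Consider one of them with $\bm{w}\ne\bm{W}$.
\begin{itemize}
\item It lies in $\cA$ with probability $2^{-m\theta}$, independently of the labels and transmissions.
\item It differs from $\bm{W}$ in some user's component, so $s(\bm{w})=s(\bm{W})$ has probability $q^{-k}\le q\,2^{-n(J_0-\delta)}$.
\item If $s(\bm{w})\ne s(\bm{W})$, its codeword is independent of $\bm{Y}_\ell$. By Markov's inequality, it then satisfies~\eqref{Eqn:Test2} with probability at most $2^{-n(J_\ell-\delta)}$.
\end{itemize}
Hence a wrong sequence qualifies with probability at most
\[
2^{m(h_\ell(Q)+\delta-\theta)}\big(q\,2^{-n(J_0-\delta)}+2^{-n(J_\ell-\delta)}\big),
\]
which tends to zero by the choice of $\delta$. Let $\tilde{\mathbb{Q}}$ be the conditional joint law of the code, source and channel outputs on the test network, with the actual relay. Let $\cE$ be the event of a correct exchange. We have shown that $\tilde{\mathbb{Q}}(\cE)\to1$.

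\emph{Return to the true network.} Let $\tilde{\mathbb{P}}$ be the corresponding law when the same random code runs on the true network, again given $\bm{W}\in\cA$. The code has the same conditional law given $\bm{W}$ under both measures. Also $\bm{V}\sim Q_V^n$, because $\hat s$ is independent of the downlink codewords. The chain rule gives
\[
D(\tilde{\mathbb{Q}}\|\tilde{\mathbb{P}})=mD_{n/m}(Q).
\]
Applying the data-processing inequality to the indicator of $\cE$ yields
\[
mD_{n/m}(Q)\ge\tilde{\mathbb{Q}}(\cE)\log\frac{1}{\tilde{\mathbb{P}}(\cE)}-1 .
\]
The probability of a correct exchange, averaged over the code, is therefore at least
\[
2^{-m\theta}\,\tilde{\mathbb{P}}(\cE)\ge2^{-m(\theta+D_\kappa(Q)+o(1))},
\]
and some fixed code does as well. If $D_\kappa(Q)=\theta=0$, then $\cA=\mathcal{W}^m$ and $\tilde{\mathbb{P}}=\tilde{\mathbb{Q}}$, so the average tends to one. \hfill$\blacksquare$

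\subsection{Completing the proof}

Let $Q$ attain $G(\kappa)$, and take $\theta>[\Delta_\kappa(Q)]^+$. Fix a large $m_0$ and the $(m_0,n_0)$-code of Lemma~\ref{Lem:Two}. Since $n_0<\kappa m_0$, Lemma~\ref{Lem:Pipe} applies with $B=\lceil m/m_0\rceil$ and $n=\lfloor\kappa m\rfloor$ for all large $m$. Hence
\[
\limsup_{m\to\infty}-\frac1m\log\Pc(m,\lfloor\kappa m\rfloor)\le-\frac1{m_0}\log\pi_{m_0}.
\]
Letting $m_0\to\infty$ and then $\theta\downarrow[\Delta_\kappa(Q)]^+$ proves Theorem~\ref{Thm:Exp}.

Finally, let the channel be additive and let $\Psi<\kappa'<\kappa$. Take $Q$ to be the true source and channels with $V$ uniform. Then $D_{\kappa'}(Q)=0$ and $\Delta_{\kappa'}(Q)<0$, so Lemma~\ref{Lem:Two} applies at rate $\kappa'$ with $\theta=0$. Fix $B$ with $\kappa'(B+1)/B<\kappa$ and put $m_0=\lceil m/B\rceil$. For large $m$, Lemma~\ref{Lem:Pipe} gives $\Pc(m,\lfloor\kappa m\rfloor)\ge\pi_{m_0}^B\to1$. Thus $\kappa^*\le\Psi$. \hfill$\blacksquare$

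\section{Proof of Theorem~\ref{Thm:Sep}}\label{App:Sep}

Let $\lambda$ be the right-hand side of~\eqref{Eqn:Sep}. If $\bm{r}$ attains $\ks$, then every nonempty $\cT$ satisfies
\[
\ks\,C(\cT)\ge\sum_{\ell\in\cT}r(\ell^\cc)=(|\cT|-1)\,r([1,L])+r(\cT^\cc)\ge(|\cT|-1)\,r_\Sigma+H(W_{\cT^\cc}|W_\cT).
\]
So $\ks\ge\lambda$.

For the reverse inequality we use the standard exchange argument for submodular functions~\cite{Fujishige}, which also underlies fair rate allocation for omniscience~\cite{Ding}. For nonempty $\cT$, let
\[
f(\cT):=r_\Sigma-H(W_{\cT^\cc}|W_\cT)=r_\Sigma-H(W)+H(W_\cT).
\]
The tuples in $\R(p)$ with sum $r_\Sigma$ form the nonempty compact set
\[
\mathcal{B}=\big\{\bm{r}\in\mathbb{R}^L:r([1,L])=r_\Sigma,\ r(\cT)\le f(\cT)\ \ \forall\ \cT\ne\emptyset\big\}.
\]
Put $b_\ell:=r_\Sigma-\lambda C_\ell$. The definition of $\lambda$ gives $b(\cT)\le f(\cT)$ for every nonempty $\cT$. Choose $\bm{r}\in\mathcal{B}$ to minimise $\sum_\ell[b_\ell-r_\ell]^+$, and suppose that $r_j<b_j$ for some $j$.

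Call $\cT$ \emph{tight} if $r(\cT)=f(\cT)$. The set $[1,L]$ is tight. If $\cT$ and $\cT'$ are tight and contain $j$, submodularity of entropy gives
\[
r(\cT\cap\cT')+r(\cT\cup\cT')=f(\cT)+f(\cT')\ge f(\cT\cap\cT')+f(\cT\cup\cT'),
\]
so $\cT\cap\cT'$ is tight. Hence there is a smallest tight set $\cT_j$ containing $j$. Since $r(\cT_j)=f(\cT_j)\ge b(\cT_j)$, some $i\in\cT_j$ has $r_i>b_i$.

Move a small amount from $r_i$ to $r_j$. The sum $r(\cT)$ increases only for sets that contain $j$ and not $i$, and none of these is tight. The new tuple therefore lies in $\mathcal{B}$ and has a smaller value of $\sum_\ell[b_\ell-r_\ell]^+$, a contradiction.

Thus $r_\ell\ge b_\ell$ for all $\ell$. This says that $r(\ell^\cc)=r_\Sigma-r_\ell\le\lambda C_\ell$, so $\ks\le\lambda$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm:Loss}}\label{App:Loss}

By Corollary~\ref{Cor:Add}, the ratio in question is $\ks/\Psi$.

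\subsection{Upper bound}

Put $r_1:=\max_\ell h_\ell$, and $r_i:=H(W_i|W_1,\ldots,W_{i-1})$ for $i\ge2$. If $1\notin\cS$, then $r(\cS)\ge H(W_\cS|W_{\cS^\cc})$, by the chain rule and because conditioning reduces entropy. If $1\in\cS\subsetneq[1,L]$, then $\cS^\cc$ is nonempty and
\[
H(W_\cS|W_{\cS^\cc})=H(W_1|W_{\cS^\cc})+H(W_{\cS\setminus\{1\}}|W_{\cS^\cc},W_1)\le r_1+r(\cS\setminus\{1\}).
\]
So $\bm{r}\in\R(p)$. Since $h_\ell\le\Psi C_\ell$, it follows that
\begin{equation}\label{Eqn:rSigma}
r_\Sigma\le h_1+\max_\ell h_\ell\le\Psi(C_1+C_L).
\end{equation}

Let $\cT$ have size $j\in[1,L-1]$ and least element $i$. Then
\begin{align*}
(j-1)r_\Sigma+H(W_{\cT^\cc}|W_\cT)
&\step{a}{\le}\Psi\big(jC_1+(j-1)C_L+(C_i-C_1)\big)\\
&\step{b}{\le}\Psi\Lambda\big(C([1,j])+(C_i-C_1)\big)\\
&\step{c}{\le}\Psi\Lambda\,C(\cT).
\end{align*}
Notes:
\begin{enumerate}
\item[a.] Use~\eqref{Eqn:rSigma} and $H(W_{\cT^\cc}|W_\cT)\le h_i\le\Psi C_i$.
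\item[b.] Use the definition of $\Lambda$, whose first term shows that $\Lambda\ge1$, together with $C_i\ge C_1$.
\item[c.] For $2\le a\le j$, the $a$-th smallest element of $\cT$ is at least $a$.
\end{enumerate}
For $\cT=[1,L]$, the term $j=L-1$ of $\Lambda$ gives
\[
(L-1)r_\Sigma\le\Psi\big((L-1)C_1+(L-2)C_L+C_L\big)\le\Psi\Lambda\,C([1,L]).
\]
Theorem~\ref{Thm:Sep} now shows that $\ks\le\Lambda\Psi$.

\subsection{A source attaining the bound}

Take independent variables $A$ and $A'$ with $H(A)=C_L$ and $H(A')=C_1$. Let
\[
W_1=\cdots=W_{L-1}=A\quad\text{and}\quad W_L=A'.
\]
Then $h_\ell=C_1$ for $\ell<L$ and $h_L=C_L$, so $\Psi=1$. The constraints for $\cS=[1,L-1]$ and $\cS=\{L\}$ give $r_\Sigma\ge C_L+C_1$. For $\cT=[1,j]$ with $j\le L-1$, the numerator in~\eqref{Eqn:Sep} is therefore at least $jC_1+(j-1)C_L$. Hence $\ks\ge\Lambda$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm:Bal}}\label{App:Bal}

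\subsection{A preliminary lemma}

Let $\Gamma(\cT):=\sum_{i\in\cT}H(W_i)-H(W_\cT)$. The next lemma restates the test for $\Ps$ in~\cite[Lem.~2]{OT}; see also~\cite[Prop.~16]{MKS}.

\begin{lemma}\label{Lem:Gamma}
We have $p\in\Ps$ if and only if
\[
\frac{\Gamma(\cT)}{|\cT|-1}\le\frac{\Gamma([1,L])}{L-1}\quad\text{whenever }|\cT|\ge2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\gamma:=\Gamma([1,L])/(L-1)$. The unique solution of the equations $r(\ell^\cc)=h_\ell$ is $r_\ell=H(W_\ell)-\gamma$, and its sum is $H(W)-\gamma$. For nonempty $\cT$, it satisfies
\[
r(\cT^\cc)-H(W_{\cT^\cc}|W_\cT)=(|\cT|-1)\gamma-\Gamma(\cT).
\]
It lies in $\R(p)$ exactly when all these differences are nonnegative.
\end{IEEEproof}

\subsection{Adding one user}

By~\eqref{Eqn:Atoms}, $H(W_\cT)$ is the sum of $I_\cK$ over the sets $\cK$ that meet $\cT$. Therefore
\[
\Gamma(\cT)=\sum_\cK\big[|\cK\cap\cT|-1\big]^+I_\cK .
\]
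Let $t:=|\cT|\in[2,L-1]$, take $\ell\notin\cT$, and put $\cT':=\cT\cup\{\ell\}$. Then
\begin{equation}\label{Eqn:Step}
(t-1)\Gamma(\cT')-t\,\Gamma(\cT)=\sum_\cK c_\cK I_\cK,
\end{equation}
where, with $j:=|\cK\cap\cT'|$,
\[
c_\cK=
\begin{cases}
0,&j\le1,\\
t+1-j,&j\ge2\text{ and }\ell\in\cK,\\
-(j-1),&j\ge2\text{ and }\ell\notin\cK .
\end{cases}
\]
The coefficient also vanishes when $j=t+1$. In particular, singletons and $\cK=[1,L]$ contribute nothing.

Group the remaining sets by $k=|\cK|\in[2,L-1]$ and $j\in[2,\min\{k,t\}]$. Let $M:=\binom{L-t-1}{k-j}$, which may be zero. The group has $M\binom{t}{j-1}$ sets that contain $\ell$ and $M\binom tj$ sets that do not. Since $(t+1-j)\binom{t}{j-1}=j\binom tj$, its contribution to~\eqref{Eqn:Step} is at least
\begin{equation}\label{Eqn:Group}
M\binom tj\big(j\,\underline\mu_k-(j-1)\,\overline\mu_k\big).
\end{equation}

\subsection{Sufficiency}

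Suppose that the source is $\bm{g}$-balanced, with $1<g_k\le k/(k-1)$ for all $k$. The inequalities $\underline\mu_k\le\overline\mu_k\le g_k\underline\mu_k$ force $\underline\mu_k\ge0$. For $2\le j\le k$, we then have
\[
\overline\mu_k\le\frac{k}{k-1}\,\underline\mu_k\le\frac{j}{j-1}\,\underline\mu_k .
\]
So~\eqref{Eqn:Group} is nonnegative for every group. By~\eqref{Eqn:Step}, the ratio $\Gamma(\cT)/(|\cT|-1)$ does not decrease when a user is added to $\cT$. It is therefore largest at $\cT=[1,L]$, and Lemma~\ref{Lem:Gamma} gives $p\in\Ps$.

\subsection{Necessity}

Suppose that $g_k>k/(k-1)$ for some $k$. Take independent variables $A_\cK$, one for each set $\cK$ of size $k$, with $H(A_\cK)=1$ if $L\in\cK$ and $H(A_\cK)=g_k$ otherwise. Let $W_\ell:=(A_\cK:\cK\ni\ell)$.

The entropy $H(W_\cS|W_{\cS^\cc})$ is the sum of $H(A_\cK)$ over the $k$-subsets of $\cS$. Identity~\eqref{Eqn:Atoms} determines the atoms recursively, so $I_\cK=H(A_\cK)$ for $|\cK|=k$ and all other atoms vanish. The source is thus $\bm{g}$-balanced. For $\cT=[1,L-1]$ and $\ell=L$, however,~\eqref{Eqn:Step} equals
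\[
\binom{L-1}{k}\big(k-(k-1)g_k\big)<0 .
\]
By Lemma~\ref{Lem:Gamma}, $p\notin\Ps$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{OT} L. Ong and R. Timo, ``A multiway relay channel with balanced sources,'' arXiv:1605.09493, 2016.

\bibitem{OLJK} L. Ong, G. Lechner, S. J. Johnson, and C. M. Kellett, ``The three-user finite-field multi-way relay channel with correlated sources,'' \emph{IEEE Trans. Commun.}, vol.~61, no.~8, pp.~3125--3135, 2013.

\bibitem{OTJ} L. Ong, R. Timo, and S. J. Johnson, ``The finite field multi-way relay channel with correlated sources: Beyond three users,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012, arXiv:1205.5603.

\bibitem{DK} G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Feedback does not affect the reliability function of a DMC at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~1, 1982.

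\bibitem{OH} Y. Oohama and T. S. Han, ``Universal coding for the Slepian-Wolf data compression system and the strong converse theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.

\bibitem{TW} D. Takeuchi and S. Watanabe, ``Tight exponential strong converse for source coding problem with encoded side information,'' arXiv:2209.10275, 2022.

\bibitem{FT} S. L. Fong and V. Y. F. Tan, ``Strong converse theorems for multimessage networks with tight cut-set bound,'' arXiv:1606.04678, 2016.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{OJK} L. Ong, S. J. Johnson, and C. M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~3016--3031, 2011.

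\bibitem{Tuncel} E. Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.

\bibitem{CZ} C. Chan and L. Zheng, ``Mutual dependence for secret key agreement,'' in \emph{Proc. Conf. Inf. Sci. Syst.}, 2010.

\bibitem{MKS} M. Mukherjee, N. Kashyap, and Y. Sankarasubramaniam, ``On the public communication needed to achieve SK capacity in the multiterminal source model,'' arXiv:1507.02874, 2015.

\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, no.~2, 1980.

\bibitem{Ding} N. Ding, C. Chan, Q. Zhou, R. A. Kennedy, and P. Sadeghi, ``Fairness in communication for omniscience,'' arXiv:1601.07285, 2016.

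\end{thebibliography}

\end{document}
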